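\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\G}{\Gamma}
\newcommand{\ov}{\overline}
\newcommand{\pa}{\partial}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}
\newcommand{\bx}{\mathbf x}
\newcommand{\bff}{\mathbf f}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\title{Inverse elastic scattering in the plane\\ with the outward energy flux as the only data}
\author{Claude}
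\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the total outward energy flux, one real number for each incident wave, says about a rigid scatterer in a homogeneous isotropic elastic plane with Lam\'e constants $\mu>0$, $\lambda+\mu>0$. The scatterer has a $C^\infty$ boundary and a connected exterior. It may be nonconvex and may have any finite number of components. The incident fields are two fixed mixtures of a compressional and a shear plane wave with a common direction, with amplitude ratios $\pm\tau$, $\tau^2\notin\R$. We prove that their fluxes, for infinitely many directions and an interval of frequencies, determine the scatterer within this class, including its position and orientation, unless it is a disk. For a disk they determine the radius but not the center. No phase, angular resolution, point source or reference body is used.

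\medskip\noindent{\bf Keywords:} elastic scattering, energy flux, phaseless data, uniqueness, equilibrium measure.

\medskip\noindent{\bf AMS subject classifications:} 35R30, 35P25, 74J25, 31A15.
\end{abstract}

\section{Introduction}

Finding a rigid inclusion from the elastic waves that it scatters is a basic problem of nondestructive testing and geophysics. With phased far field patterns for all incident and observation directions, uniqueness is well understood \cite{HH,HKS}.

Often only intensities can be recorded. The modulus of the far field pattern of a plane wave does not change when the scatterer is translated, both for acoustic waves \cite{KR} and for pure compressional or shear waves \cite[Theorem 2.2]{JL}. The usual remedies enlarge the experiment. One superposes plane waves with two different directions \cite{ZZ,XZZ}, or adds a known scatterer \cite{ZG,JLZ,DLL}. For rigid bodies, Ji and Liu \cite{JL} proved uniqueness at a fixed frequency with the help of a point source and an artificial rigid body. In all these works the intensity is measured as a function of the observation direction.

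Ji and Liu motivate their data by the outward energy flux, which is a weighted integral of the squared moduli of the two far field patterns \cite[Theorem 2.1]{JL}. Up to normalization it is the total scattering cross section. We ask whether the flux alone is enough, and show in Theorem \ref{main} that in the plane it is, with one exception. Let $\bu_p^{in}$ and $\bu_s^{in}$ be the compressional and shear plane waves with direction $\bd$, and fix $\tau$ with $\tau^2\notin\R$. If two smooth rigid bodies produce the same flux for $\bu_p^{in}\pm\tau\bu_s^{in}$, for infinitely many $\bd$ and an interval of frequencies, then they coincide or they are congruent disks. There is no assumption of convexity, connectedness, analyticity, size or genericity.

Compared with \cite{JL}, we dispense with the point source, the artificial body and the observation variable. In return we need a band of frequencies and a smooth boundary. Our data depend on as many variables as multi-frequency backscattering data, for which \cite{LLS} proves uniqueness of convex acoustic obstacles from phased measurements. We know of no published uniqueness theorem for elastic waves based on the flux alone.

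The proof first continues the flux in the frequency around the logarithmic branch point at zero. This separates the eigenvalues of a self-adjoint form of the far field operator. The underlying relation between the sheets of the scattering matrix in even dimensions is treated by Christiansen and Hislop \cite{CH}; see \cite{CD} for low frequency expansions. Letting the frequency tend to zero, we then obtain for each degree $n$ certain products of Laplace transforms attached to the elastostatic orthogonal polynomials of the body. Since the two wave speeds differ, the growth bounds for these products determine the equilibrium potential. Two different bodies with equal data therefore force the products to be exponentially small. We show that this happens only for ellipses, which are treated directly. The last part borrows a construction of Widom \cite{W} and an argument from the theory of quadrature domains \cite{S,G}.

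Section \ref{sec2} formulates the problem, states the result and gives the spectral form of the flux. Section \ref{sec3} computes the low frequency limit. Uniqueness is proved in Section \ref{sec4}.

\section{Elastic scattering problems}\label{sec2}

Fix Lam\'e constants with $\mu>0$ and $\lambda+\mu>0$. For a frequency $\om>0$ put
\[
\gamma_p:=(\lambda+2\mu)^{-1/2},\quad \gamma_s:=\mu^{-1/2},\quad k_m:=\gamma_m\om\ \ (m=p,s),\quad
\kappa:=\frac{k_p}{k_s},\quad \beta:=\frac{1-\kappa^2}{1+\kappa^2}.
\]
Thus $0<\kappa,\beta<1$. Let $\mathbb S$ be the unit circle and $\sigma$ its arc length normalized to total mass one. The vector $\bd^\perp$ is $\bd$ turned anticlockwise by $\pi/2$. A \emph{rigid body} is a nonempty bounded open set $\Om\subset\R^2$ with $C^\infty$ boundary $\G$ and connected exterior $\Om^e:=\R^2\setminus\ov\Om$. Its components are finitely many Jordan domains with disjoint closures.

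\subsection{Scattering of plane waves}

For $\bd\in\mathbb S$ and $a_p,a_s\in\C$ let
\[
\bu^{in}=a_p\bu_p^{in}+a_s\bu_s^{in},\qquad
\bu_p^{in}(\bx,\bd)=\bd\, e^{ik_p\bx\cdot\bd},\qquad
\bu_s^{in}(\bx,\bd)=\bd^\perp e^{ik_s\bx\cdot\bd}.
\]
The scattered field $\bu^{sc}$ satisfies the Kupradze radiation conditions and
\begin{equation}\label{navier}
\mu\Delta\bu^{sc}+(\lambda+\mu)\operatorname{grad}\operatorname{div}\bu^{sc}+\om^2\bu^{sc}=0\ \text{ in }\Om^e,\qquad \bu^{sc}=-\bu^{in}\ \text{ on }\G .
\end{equation}
With $\mathbb T_\nu$ the traction operator and $R$ large, the outward energy flux is, as in \cite{JL},
\[
J_\Om(\bd,\om;a_p,a_s):=-4\om\operatorname{Im}\int_{|\bx|=R}\bu^{sc}\cdot\ov{\mathbb T_\nu\bu^{sc}}\,ds .
\]
It is a Hermitian form in $(a_p,a_s)$ and is real analytic in $\bd$. A change of variables gives
\begin{equation}\label{trans}
J_{\Om+\mathbf h}(\bd,\om;a_p,a_s)=J_\Om\big(\bd,\om;e^{ik_p\mathbf h\cdot\bd}a_p,\,e^{ik_s\mathbf h\cdot\bd}a_s\big).
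\end{equation}
So only the cross term of this form can contain the position.

Fix an infinite set $\Theta\subset\mathbb S$, a nonempty open interval $\mathbb W\subset(0,\infty)$ and $\tau\in\C$ with $\tau^2\notin\R$, for instance $\tau=e^{i\pi/4}$. We consider the following inverse problem.

\medskip\noindent{\bf Flux-IP}: \emph{Determine $\Om$ from the data}
\begin{equation}\label{data}
J_\Om(\bd,\om;1,\pm\tau),\qquad \bd\in\Theta,\ \om\in\mathbb W .
\end{equation}

\begin{theorem}\label{main}
Two rigid bodies $\Om_1,\Om_2$ have the same data \eqref{data} if and only if $\Om_1=\Om_2$ or they are disks of the same radius.
\end{theorem}

The ``if'' part is elementary. For a disk centered at the origin, reflection in the line $\R\bd$ preserves $\bu_p^{in}$ and changes the sign of $\bu_s^{in}$. Hence the cross term vanishes, and by \eqref{trans} all translates of the disk have the same flux. The rest of the paper proves the converse.

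\subsection{Spectral form of the flux}

Let $\cH:=L^2(\mathbb S,\sigma)^2$ and define the Herglotz operator $H:\cH\to H^{1/2}(\G)^2$ by
\[
Hg:=\sum_{m=p,s}\gamma_m\int_{\mathbb S}g_m(\bd)\,\bu_m^{in}(\cdot,\bd)\,d\sigma(\bd).
\]
Let $H^*:H^{-1/2}(\G)^2\to\cH$ be its adjoint. Let $S_\om$ be the single layer operator on $\G$ for the Green tensor
\[
\frac{i}{4\mu}H_0^{(1)}(k_s|\bx|)\,\mathbb I+\frac{i}{4\om^2}\operatorname{grad}\operatorname{grad}^T\big(H_0^{(1)}(k_s|\bx|)-H_0^{(1)}(k_p|\bx|)\big).
\]
Fix $\om_*>0$. The series of $H_0^{(1)}$ and the formula $J_0(k|\bx|)=\int e^{ik\bx\cdot\bd}d\sigma$ give
\begin{equation}\label{split}
S_\om=N_\om+\theta_+HH^*,\qquad \theta_\pm:=\pm\frac i4-\frac{\xi}{2\pi},\qquad \xi:=\log\frac{\om}{\om_*}.
\end{equation}
Here $N_\om$ and $HH^*$ extend to entire functions of $\om$ with values in the bounded operators $H^{-1/2}(\G)^2\to H^{1/2}(\G)^2$. They are real and symmetric for real $\om$, and $N_\om-N_0$ and $HH^*$ are compact. The operator $N_0$ is the static single layer operator with kernel
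\begin{equation}\label{kelvin}
\Big(c_0-\frac{\gamma_s^2+\gamma_p^2}{4\pi}\log(\om_*|\bx-\mathbf y|)\Big)\mathbb I+\frac{\gamma_s^2-\gamma_p^2}{4\pi}\,\frac{(\bx-\mathbf y)(\bx-\mathbf y)^T}{|\bx-\mathbf y|^2},
\end{equation}
where $c_0$ depends only on $\lambda,\mu$. It is coercive on densities of mean zero (see \cite{Mc}), hence on all densities if $\om_*$ is small. We use the same small $\om_*$ for the two bodies being compared.

For small $\om\ge0$, the formula $\langle\bu,\bv\rangle_\om:=\int_\G N_\om^{-1}\bu\cdot\ov\bv\,ds$ then defines an inner product on $H^{1/2}(\G)^2$, and
\[
K:=H^*N_\om^{-1}H
\]
is compact and nonnegative on $\cH$. The conjugation $(\cC g)(\bd):=-\ov{g(-\bd)}$ satisfies $H\cC g=\ov{Hg}$, so it commutes with $K$. Let $\Lambda_i$ be the positive eigenvalues of $K$, with orthonormal eigenvectors $g_i=\cC g_i$. For an eigenvalue $\Lambda>0$ put
\[
M_\Lambda(\bd):=\sum_{\Lambda_i=\Lambda}g_{i,p}(\bd)\,\ov{g_{i,s}(\bd)} .
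\]

\begin{lemma}\label{spectral}
For every small $\om>0$, the data \eqref{data} determine the set of positive eigenvalues of $K$ and the functions $M_\Lambda$.
\end{lemma}

\begin{proof}
By analyticity we may take $\Theta=\mathbb S$. If $S_\om$ is invertible, $\bu^{sc}$ is the single layer potential with density $\bff=-S_\om^{-1}\bu^{in}$. Betti's formula and the jump relation give $J_\Om=4\om\operatorname{Im}\int_\G S_\om\bff\cdot\ov\bff\,ds=\om\|H^*\bff\|^2$, that is,
\[
J_\Om=\om\int_\G\ov{\bu^{in}}\cdot(N_\om+\theta_-HH^*)^{-1}HH^*(N_\om+\theta_+HH^*)^{-1}\bu^{in}\,ds .
\]
Both $\bu^{in}$ and $\ov{\bu^{in}}$ extend from real $\om$ to entire functions. With $\om=\om_*e^\xi$, the analytic Fredholm theorem shows that $J_\Om$ continues meromorphically to $\xi\in\C$. The data determine this continuation.

Fix a small $\om>0$. At the points $\xi_j=\log(\om/\om_*)+2\pi ij$, $j\in\mathbb N$, the numbers $\theta_\pm$ are not real. So both inverses exist, and $H^*(N_\om+\theta_\pm HH^*)^{-1}=(I+\theta_\pm K)^{-1}H^*N_\om^{-1}$. The vector $H^*N_\om^{-1}\bu^{in}$ is orthogonal to $\ker K$, and its coefficient along $g_i$ is $\Lambda_i\sum_m\gamma_m^{-1}a_m\ov{g_{i,m}(\bd)}$. Hence at $\xi=\xi_j$ the continuation equals
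\begin{equation}\label{series}
4\pi^2\om\sum_i\frac{w_i}{(\xi-2\pi/\Lambda_i)^2+\pi^2/4},\qquad
w_i:=\Big|\sum_{m}\gamma_m^{-1}\ov{a_m}\,g_{i,m}(\bd)\Big|^2,
\end{equation}
and $\sum\Lambda_i^2w_i<\infty$.

Now keep $\om$ fixed and let $\xi$ vary freely in \eqref{series}. The sum is meromorphic in $\C$, and it is holomorphic and $O(|\xi|^2)$ for $\operatorname{Im}\xi\ge\pi$. The points $\xi_j$ violate the Blaschke condition in that half-plane, so the values there determine the sum. Its poles and residues give $\sum_{\Lambda_i=\Lambda}w_i$ for every $\Lambda>0$.

Adding the results for $(a_p,a_s)=(1,\pm\tau)$ gives a function of $\bd$ that vanishes identically exactly when $\Lambda$ is not an eigenvalue. Subtracting them gives $\operatorname{Re}(\tau M_\Lambda(\bd))$. Since $M_\Lambda(-\bd)=\ov{M_\Lambda(\bd)}$, we also know $\operatorname{Re}(\ov\tau M_\Lambda(\bd))$. As $\tau^2\notin\R$, these two numbers determine $M_\Lambda(\bd)$.
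\end{proof}

\section{The low frequency limit}\label{sec3}

We identify $\bx$ with $z=x_1+ix_2$. The letters $C,c$ denote positive constants independent of the large integer $n$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, and \emph{tiny} if it is $O(e^{-cn})$.

\subsection{Complex polynomials}

Let $r$ be the logarithmic capacity of $\ov\Om$ and $\mathfrak m$ its equilibrium measure \cite{Ra}. Put
\[
V(z):=\int\log|z-x|\,d\mathfrak m(x)-\log r,\qquad G(z):=\int\frac{d\mathfrak m(x)}{z-x}.
\]
The function $V$ is continuous, vanishes on $\ov\Om$ and is positive in $\Om^e$. From $\Om^e$, both $V$ and $G$ are smooth up to $\G$, and $d\mathfrak m=G\,dz/(2\pi i)$ has a positive density on $\G$.

Let $\|\cdot\|_\infty$ be the maximum norm on $\ov\Om$. A polynomial $f=\sum f_kz^k$ of degree at most $n$ satisfies
\begin{equation}\label{bern}
|f|\le e^{nV}\|f\|_\infty,\quad |f_{n-j}|\le Cn^jr^{-n}\|f\|_\infty,\quad \|f'\|_\infty\le Cn\|f\|_\infty,\quad \|f\|_\infty\le Cn\|f\|_{L^2(\Om)} .
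\end{equation}
The first inequality is Bernstein's lemma. The second and third follow from it by Cauchy's estimate, on $|z|=n$ and on disks of radius $1/n$. The fourth follows from the third.

Let $P_+$ be the interior boundary value of the Cauchy integral over $\G$, and $P_-:=I-P_+$. Then $P_-F$ is holomorphic in $\Om^e$ and vanishes at infinity. If $F$ is holomorphic in $\Om^e$ with polynomial growth, then $P_+F$ is its polynomial part. Since $\G$ is smooth, $P_\pm$ differ by operators with smooth kernels from the projections onto positive and negative Fourier modes on each component $\G_j$ of $\G$. In particular the commutator $[P_-,\ov z]$ has a smooth kernel.

The following substitute for the Faber polynomials goes back to \cite{W}.

\begin{lemma}\label{faber}
There are zero-free holomorphic functions $E_n=(z/r)^n(1+O(1/z))$ in $\Om^e$, smooth up to $\G$, such that $c\le|E_n|\le C$ on $\G$ and $E_n'/E_n-nG$ is bounded in $C^\infty(\G)$. Uniformly for $F$ in a bounded subset of $C^\infty(\G)$, the following hold.
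\begin{itemize}
\item[(i)] $P_-(FE_n)$ and $P_+(F/E_n)$ are negligible in every $C^k(\G)$. The integral $\int_\G\ov fFE_n^{-1}ds$ is negligible, uniformly for polynomials $f$ with $\|f\|_\infty\le1$.
\item[(ii)] $F$ differs negligibly, in every $C^k(\G)$, from a function that is holomorphic in $\Om^e$ and $O(z^{n-1})$ at infinity. Hence $P_+F$ differs negligibly from a polynomial of degree less than $n$.
\end{itemize}
In particular $p_n:=r^nP_+E_n$ is a monic polynomial of degree $n$ with $\|p_n\|_\infty\le Cr^n$.
\end{lemma}

\begin{proof}
Choose a point $z_j$ inside each $\G_j$, and integers $n_j$ with sum $n$ and $|n_j-n\mathfrak m(\G_j)|\le1$. Put
\[
E_n(z):=r^{-n}\prod_j(z-z_j)^{n_j}\exp\Big(n\sum_j\int_{\G_j}\log\frac{z-x}{z-z_j}\,d\mathfrak m(x)\Big),
\]
with the logarithms that vanish at infinity. Then $|E_n|=e^{nV}\prod_j|z-z_j|^{n_j-n\mathfrak m(\G_j)}$, which gives the first assertions.

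Since $G\,dz/i$ is positive on $\G$, we can integrate by parts repeatedly. This shows that the Fourier coefficients of $FE_n$ of index $l\le cn$, and those of $F/E_n$ of index $l\ge-cn$, are $O((n+|l|)^{-k})$ for every $k$. The coefficients of $f=P_+f$ of negative index $l$ are $O(|l|^{-k})$. This proves (i). For (ii) take $E_nP_-(F/E_n)$.
\end{proof}

\subsection{Elastostatic polynomials}

We write a $\C^2$-valued field as $\bu=[u^+,u^-]$ with $u^\pm:=u_1\pm iu_2$. Then $\ov\bu=[\ov{u^-},\ov{u^+}]$. By the Kolosov--Muskhelishvili formula \cite{Mu}, the solutions of the Navier equation with $\om=0$ in a simply connected domain are the fields
\begin{equation}\label{kol}
\bu=\bU(\varphi,\psi)+\ov{\bU(\tilde\varphi,\tilde\psi)},\qquad \bU(\varphi,\psi):=[\varphi,\ \psi-\beta\ov z\varphi'],
\end{equation}
with holomorphic potentials. Differentiation gives
\begin{equation}\label{pot}
(1-\beta^2)\varphi'=\pa_zu^++\beta\pa_{\ov z}u^-,\qquad \psi'=\pa_zu^-+\beta\ov z\varphi'',
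\end{equation}
and the same formulas express $\tilde\varphi',\tilde\psi'$ through $\ov\bu$.

Let $\cP_n$ consist of the fields \eqref{kol} whose potentials are polynomials of degree at most $n$. We identify them with their traces on $\G$. A basis is formed by
\[
\bX_k:=\bU(0,z^k)\ \ (0\le k\le n),\qquad \bY_k:=\bU(z^k,0)\ \ (1\le k\le n)
\]
and their conjugates. Fields are measured with $\langle\cdot,\cdot\rangle:=\langle\cdot,\cdot\rangle_0$ and its norm $\|\cdot\|$. Let $\cO_n:=\cP_n\ominus\cP_{n-1}$, with orthogonal projection $\pi_n$. For $n\ge1$, the fields $\widehat\bX:=\pi_n\bX_n$, $\widehat\bY:=\pi_n\bY_n$ and their conjugates form a basis of $\cO_n$. Let $\check\bX,\check\bY$ and their conjugates be the dual basis.

\begin{lemma}\label{static}
Let $n\ge2$.
\begin{itemize}
\item[(i)] For $\bu\in\cP_n$, the derivatives $\varphi',\psi',\tilde\varphi',\tilde\psi'$ are bounded on $\ov\Om$ by $n^C\|\bu\|$.
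\item[(ii)] The numbers $r^{-n}\|\widehat\bX\|$, $r^{-n}\|\widehat\bY\|$, $r^n\|\check\bX\|$, $r^n\|\check\bY\|$ lie between $n^{-C}$ and $n^C$.
\item[(iii)] The distance from $\bff$ to $\cP_{n-1}$ is negligible, uniformly for $\bff$ in a bounded subset of $C^\infty(\G)^2$. In particular $\bigcup_n\cP_n$ is dense in $H^{1/2}(\G)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
A static solution satisfies $\|\bu\|_{H^1(\Om)}\le C\|\bu\|$, so (i) follows from \eqref{pot} and \eqref{bern}.

For $\bu\in\cO_n$, the numbers $\langle\bu,\check\bX\rangle$ and $\langle\bu,\check\bY\rangle$ are the coefficients of $z^n$ in $\psi$ and $\varphi$. Thus (i) and \eqref{bern} give $\|\check\bX\|,\|\check\bY\|\le n^Cr^{-n}$. Also $\widehat\bX=\pi_n\bU(0,p_n)$ and $\widehat\bY=\pi_n\bU(p_n,0)$ have norms at most $n^Cr^n$. The lower bounds in (ii) follow by duality.

For (iii), solve the static Dirichlet problem in $\Om$ with data $\bff$. The solution is smooth on $\ov\Om$, and by \eqref{pot} so are its potentials on each component. Approximate them by Lemma \ref{faber}(ii).
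\end{proof}

If $\Om$ is disconnected, the potentials themselves can be exponentially large on $\Om$. For this reason we shall only use bounds for their derivatives.

For $\bu\in\cO_n$, let $\varphi_k$ be the coefficient of $z^k$ in $\varphi$, and let $q_k:=\langle\bX_k,\ov\bu\rangle$. Note that $q_k=0$ for $k<n$. We define two entire functions, both linear in $\bu$:
\begin{equation}\label{AB}
A_\bu(\zeta):=r^n\sum_{k=1}^n\frac{k!}{n!}\,\varphi_k\,(n\zeta)^{n-k},\qquad
B_\bu(\zeta):=r^{-n}\sum_{k\ge n}\frac{n!}{k!}\,q_k\,(n\zeta)^{k-n}.
\end{equation}

\subsection{Retrieval of static data from the flux}

Put $\eta:=d_1+id_2$ and $t:=ik_s/2$. Let $e_{m,l}\in\cH$ equal $\eta^l$ in the component $m$ and zero in the other. Write $g_{m,l}$ for the coefficients of $g\in\cH$ in this basis. Expanding the plane waves gives
\begin{equation}\label{He}
He_{p,l}=\gamma_p[v^p_{l+1},v^p_{l-1}],\qquad He_{s,l}=i\gamma_s[v^s_{l+1},-v^s_{l-1}].
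\end{equation}
Here, for $l\ge0$,
\[
v^m_l:=\sum_{j\ge0}\frac{(ik_m/2)^{l+2j}z^{l+j}\ov z^{\,j}}{(l+j)!\,j!},
\]
and $v^m_{-l}$ is obtained by interchanging $z$ and $\ov z$. Define
\[
x_k:=\frac{\kappa^{k+1}e_{p,k+1}+ie_{s,k+1}}{\sqrt{1+\kappa^{2k+2}}}\ \ (k\ge0),\qquad
y_k:=\frac{e_{p,k-1}-i\kappa^{k-1}e_{s,k-1}}{\sqrt{1+\kappa^{2k-2}}}\ \ (k\ge1).
\]
Since $\cC e_{m,l}=(-1)^{l+1}e_{m,-l}$, the vectors $x_k,y_k,\cC x_k,\cC y_k$ form an orthonormal basis of $\cH$. Let $\Pi_k$ be the projection onto the span of those with index $k$. By \eqref{He},
\begin{equation}\label{Hxy}
Hx_k=(i\om)^k\alpha_k\big(\bX_k+O(\om^2)\big),\qquad Hy_k=(i\om)^k\alpha_k'\big(\bY_k+O(\om^2)\big),
\end{equation}
where
\[
\alpha_k:=\gamma_s\sqrt{1+\kappa^{2k+2}}\,\frac{(\gamma_s/2)^k}{k!},\qquad
\alpha_k':=\frac{\gamma_s\kappa^{k-1}(1+\kappa^2)}{\sqrt{1+\kappa^{2k-2}}}\,\frac{(\gamma_s/2)^k}{k!}.
\]
Thus $H=Z_\om D$ with $D:=\sum_k\om^k\Pi_k$. Because $\|Z_\om\Pi_k\|\le C^{k+1}/k!$, the operators $Z_\om$ converge in norm to an operator $Z_0$ as $\om\to0$.

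For $n\ge1$ define a positive operator on $\cO_n$ by
\begin{equation}\label{Tn}
T_n\bu:=\alpha_n^2\Big(\langle\bu,\widehat\bX\rangle\widehat\bX+\langle\bu,\ov{\widehat\bX}\rangle\ov{\widehat\bX}\Big)
+\alpha_n'^2\Big(\langle\bu,\widehat\bY\rangle\widehat\bY+\langle\bu,\ov{\widehat\bY}\rangle\ov{\widehat\bY}\Big).
\end{equation}
Let $\bu_1,\dots,\bu_4$ be real orthonormal eigenvectors of $T_n$, with eigenvalues $\ell_1\ge\dots\ge\ell_4$. For each of the two systems of weights
\begin{equation}\label{weights}
\varpi_i=\ell_i/\ell_1\qquad\text{and}\qquad \varpi_i=\ell_4/\ell_i
\end{equation}
we put
\begin{align*}
F_1(\zeta)&:=\sum_i\varpi_iA_{\bu_i}(\kappa\zeta)B_{\bu_i}(\zeta),&
F_2(\zeta)&:=\sum_i\varpi_iB_{\bu_i}(-\kappa\zeta)B_{\bu_i}(\zeta),\\
F_3(\zeta)&:=\sum_i\varpi_iA_{\bu_i}(-\kappa\zeta)A_{\bu_i}(\zeta),&
F_4(\zeta)&:=\sum_i\varpi_iA_{\bu_i}(-\zeta)B_{\bu_i}(-\kappa\zeta).
\end{align*}
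These functions depend on $n$, but not on the choice of the $\bu_i$.

\begin{theorem}\label{retrieve}
The data \eqref{data} determine the capacity $r$. For every $n\ge6$ and both systems of weights, they also determine the Taylor coefficients of order $j\le n/2$ of $F_1+\kappa^{2n}F_4$, $F_2$ and $F_3$.
\end{theorem}

\begin{proof}
We fix $n$ and let $\om\to0$. In this proof constants may depend on $n$.

\emph{Eigenvectors.} The operator $Z_0$ maps $\cH_n:=\bigoplus_{k\le n}\Pi_k\cH$ bijectively onto $\cP_n$. Hence $\|Hg\|\ge c\om^n\|g\|$ on $\cH_n$, while $\|Hg\|\le C\om^n\|g\|$ on $\cH_{n-1}^\perp$. Apply the min-max principle, also for the neighbouring degrees. It shows that $K$ has exactly four eigenvalues in $(\om^{2n+1},\om^{2n-1})$, counted with multiplicity, and that they are comparable to $\om^{2n}$.

Let $\Lambda$ be one of them, with unit eigenvector $g=\cC g$, and put $\bu_\om:=\Lambda^{-1/2}Hg$. The four fields $\bu_\om$ are real and orthonormal for $\langle\cdot,\cdot\rangle_\om$. With $Z_\om^\dagger:=Z_\om^*N_\om^{-1}$,
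\begin{equation}\label{two}
g=\Lambda^{-1/2}DZ_\om^\dagger\bu_\om,\qquad \bu_\om=Z_\om(\Lambda^{-1/2}Dg).
\end{equation}
The first identity gives $\|\Pi_kg\|\le C\om^{k-n}$. In the second, the part of $\Lambda^{-1/2}Dg$ orthogonal to $\cH_n$ is $O(\om)$, so its part in $\cH_n$ is bounded. Therefore
\begin{equation}\label{graded}
\|\Pi_kg\|\le C\om^{|k-n|}\qquad\text{for all }k .
\end{equation}
Along a subsequence, $\om^{-2n}\Lambda\to\ell>0$, the vector $\Lambda^{-1/2}Dg$ converges in $\cH$, and $\bu_\om\to\bu\in\cP_n$. For $k<n$ we have $\Pi_kZ_\om^\dagger\bu_\om=\Lambda^{1/2}\om^{-k}\Pi_kg\to0$, so $\bu\in\cO_n$. Then \eqref{two} yields $\ell\bu=\pi_nZ_0\Pi_nZ_0^\dagger\bu=T_n\bu$. Thus the four limits $(\ell,\bu)$ may be taken as the pairs $(\ell_i,\bu_i)$.

\emph{Fourier coefficients.} By \eqref{graded},
\[
|g_{m,l}|\le C\om^{\epsilon(l)},\qquad \epsilon(l):=\Big|\,\big||l|-n\big|-1\Big| .
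\]
For $k\ge n$, the identity $\ov{g_{m,l}}=\Lambda^{-1/2}\langle He_{m,l},\bu_\om\rangle_\om$ and \eqref{He} give
\begin{equation}\label{outer}
\big(\ov{g_{p,k+1}},\ \ov{g_{s,k+1}}\big)=\gamma_s\Lambda^{-1/2}\frac{t^k}{k!}\Big(q_k\,(\kappa^{k+1},-i)+o(1)\Big).
\end{equation}
For $2\le k\le n$, the coefficient of $g$ along $y_k$ is identified by \eqref{Hxy} and \eqref{two}. The coefficient along $x_{k-2}$ is of higher order by \eqref{graded}. This gives
\begin{equation}\label{inner}
\big(g_{p,k-1},\ g_{s,k-1}\big)=\frac{\Lambda^{1/2}}{\gamma_s(1+\kappa^2)}\frac{k!}{t^k}\Big(\varphi_k\,(\kappa^{1-k},-i)+o(1)\Big).
\end{equation}
Negative modes are given by $g_{m,-l}=(-1)^{l+1}\ov{g_{m,l}}$.

\emph{Products.} Consider
\[
I(d):=\int_{\mathbb S}g_p\,\ov{g_s}\,\eta^d\,d\sigma=\sum_{l'-l=d}g_{p,l}\,\ov{g_{s,l'}},\qquad d\in\mathbb Z,
\]
and let $0\le j\le n/2$, so that $j<n-2$. For the three values of $d$ below, every term has $\epsilon(l)+\epsilon(l')\ge j$. Equality holds exactly for the listed pairs:
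\[
\begin{array}{lll}
d=j+2: & (l,l')=(k-1,k'+1)\text{ or }(-k'-1,1-k), & k\le n\le k',\ k'-k=j;\\[2pt]
d=2n+2+j: & (l,l')=(-k-1,k'+1), & k,k'\ge n,\ k+k'=2n+j;\\[2pt]
d=2+j-2n: & (l,l')=(k-1,1-k'), & k,k'\le n,\ k+k'=2n-j.
\end{array}
\]
Insert \eqref{outer} and \eqref{inner}, and write $[\zeta^j]$ for the coefficient of $\zeta^j$. We obtain
\begin{align*}
t^{-j}I(j+2)&\to c_1\,[\zeta^j]\big\{A_\bu(\kappa\zeta)B_\bu(\zeta)+\kappa^{2n}A_\bu(-\zeta)B_\bu(-\kappa\zeta)\big\},\\
t^{-j}I(2n+2+j)&\to c_2\,\ell^{-1}r^{2n}\,[\zeta^j]\big\{B_\bu(-\kappa\zeta)B_\bu(\zeta)\big\},\\
t^{-j}I(2+j-2n)&\to c_3\,\ell\, r^{-2n}\,[\zeta^j]\big\{A_\bu(-\kappa\zeta)A_\bu(\zeta)\big\}.
\end{align*}
The constants $c_1,c_2,c_3$ are nonzero and depend only on $n,j,\lambda,\mu$.

By Lemma \ref{spectral}, the data determine $\ell_1$ and $\ell_4$. By \eqref{Tn} and Lemma \ref{static}(ii), $(\ell_1/\alpha_n^2)^{1/(2n)}\to r$ as $n\to\infty$, so they determine $r$. For every integer $k$ they also determine $\sum(\om^{-2n}\Lambda)^kM_\Lambda$, summed over the eigenvalues in $(\om^{2n+1},\om^{2n-1})$. The three limits, with suitable exponents $k$, now give the assertion.
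\end{proof}

\section{Uniqueness}\label{sec4}

\subsection{Comparison of two bodies}

For small $\zeta$ let
\[
\Xi(y,\zeta):=\operatorname{Re}y-1-\int\log|y-\zeta x|\,d\mathfrak m(x).
\]
For $\zeta\ne0$ this equals $\operatorname{Re}y-1-V(y/\zeta)-\log(r|\zeta|)$. Near $y=1$ the function $\Xi(\cdot,\zeta)$ has a unique critical point $y(\zeta)$. It is holomorphic in $\zeta$ and solves $\int(y-\zeta x)^{-1}d\mathfrak m(x)=1$, that is, $G(y(\zeta)/\zeta)=\zeta$. The critical value
\[
h(\zeta):=\Xi(y(\zeta),\zeta)
\]
is harmonic near $0$, with $h(0)=0$ and $2\pa_\zeta h=(y(\zeta)-1)/\zeta$. (This derivative is the $R$-transform of $\mathfrak m$ in the sense of \cite{V}.) Thus $h$ determines $G$ near infinity.

\begin{lemma}\label{envelope}
There is $\rho_0>0$ such that, for all $n\ge2$ and all unit vectors $\bu\in\cO_n$,
\[
|A_\bu(\zeta)|\le n^Ce^{-nh(\zeta)},\qquad |B_\bu(\zeta)|\le n^Ce^{nh(\zeta)},\qquad |\zeta|\le\rho_0 .
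\]
\end{lemma}

\begin{proof}
The function $\Xi(y,0)$ has at $y=1$ a unique and nondegenerate minimum on the positive axis, and a unique and nondegenerate maximum on the unit circle. As $\zeta\to0$, $\Xi(\cdot,\zeta)$ converges to it in $C^2_{loc}(\C\setminus\{0\})$. Moreover $\Xi(y,\zeta)\ge\operatorname{Re}y-1-\log(|y|+C|\zeta|)$. So for $|\zeta|\le\rho_0$, the number $h(\zeta)$ is the minimum of $\Xi(\cdot,\zeta)$ on the ray from $0$ through $y(\zeta)$, and its maximum on the circle $|y|=|y(\zeta)|$. By the maximum principle it suffices to prove the lemma for $|\zeta|=\rho_0$.

Integrating along the ray, we have
\[
A_\bu(\zeta)=\frac{(nr)^n\zeta^{n-1}}{n!}\int_0^\infty e^{-ny}\varphi'(y/\zeta)\,dy .
\]
Since $|\varphi'|\le n^Ce^{nV}$, we get $|A_\bu|\le n^C\int e^{-n\Xi}|dy|\le n^Ce^{-(n-1)h}\int e^{-\Xi}|dy|$. This is the first bound.

For $x\in\Om^e$ put $Q(x):=\langle[0,(x-z)^{-1}],\ov\bu\rangle$. Near infinity, $Q(x)=\sum_{k\ge n}q_kx^{-k-1}$. The set $\{V=1/n\}$ has distance at least $c/n$ from $\G$, so $|Q|\le n^C$ there. The maximum principle gives $|Q|\le n^Ce^{-nV}$ wherever $V\ge1/n$. Finally,
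\[
B_\bu(\zeta)=\frac{n!}{2\pi i\,(nr)^n\zeta^{n+1}}\oint_{|y|=|y(\zeta)|}e^{ny}Q(y/\zeta)\,dy ,
\]
and Stirling's formula gives the second bound.
\end{proof}

\begin{lemma}\label{compare}
Suppose that $\Om_1\ne\Om_2$ have the same data \eqref{data}. Then, for either body and both systems of weights, $F_1,F_2,F_3$ are tiny, uniformly on a fixed neighbourhood of $\zeta=0$.
\end{lemma}

\begin{proof}
The capacities agree by Theorem \ref{retrieve}. If $h_1=h_2$, then $V_1=V_2$ near infinity, hence on the unbounded component $W$ of $\Om_1^e\cap\Om_2^e$. At each point of $\pa W$ one of $V_1,V_2$ vanishes, so both do. Thus $\pa W$ meets neither exterior. By connectedness $\Om_1^e=W=\Om_2^e$, a contradiction. Hence $h_1\ne h_2$.

Let $F$ be one of $F_1,F_2,F_3$. Lemma \ref{envelope} gives $|F^{(j)}|\le n^Ce^{n\chi_j}$ for the body $\Om_j$, where $\chi_j(\zeta)$ is respectively
\[
h_j(\zeta)-h_j(\kappa\zeta),\qquad h_j(\zeta)+h_j(-\kappa\zeta),\qquad -h_j(\zeta)-h_j(-\kappa\zeta).
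\]
The homogeneous term of degree $k\ge1$ of $h_j$ is multiplied here by $1-\kappa^k$ or $\pm(1+(-\kappa)^k)$. These factors are nonzero, so $\chi_1\ne\chi_2$.

By Theorem \ref{retrieve}, the difference $F^{(1)}-F^{(2)}$ vanishes at $0$ to order greater than $n/2$, provided that we add the terms $\kappa^{2n}F_4$ in the case $F=F_1$. The Schwarz lemma and Lemma \ref{envelope} give, for $|\zeta|=\rho<\rho_0$,
\[
|F^{(1)}-F^{(2)}|\le n^C\Big(e^{Cn}(\rho/\rho_0)^{n/2}+\kappa^{2n}e^{C\rho n}\Big).
\]
Since $|\chi_j|\le C\rho$ on this circle, we can fix $\rho$ so small that
\[
|F^{(1)}|+|F^{(2)}|\le n^Ce^{n\min(\chi_1,\chi_2)}\qquad\text{on }|\zeta|=\rho .
\]
The functions $\chi_1,\chi_2$ are harmonic, distinct and zero at the origin. So the mean of $\min(\chi_1,\chi_2)$ over the circle is negative, and its Poisson integral is negative near $0$. The assertion follows because $\log|F^{(j)}|$ is subharmonic.
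\end{proof}

\subsection{A characterization of ellipses}

The next result concerns a single body. Disks count as ellipses.

\begin{theorem}\label{ellipse}
Let $\Om$ be a rigid body. Suppose that, for both systems of weights, $F_1,F_2,F_3$ are tiny on a fixed neighbourhood of $0$. Then $\Om$ is the interior of an ellipse.
\end{theorem}

\begin{proof}
Let $\cR\bu:=[u^+,0]$. We shall show that $\cP_n$ is almost invariant under $\cR$, and deduce that $\ov z|_\G$ extends holomorphically to $\Om^e$.

\emph{Step 1: a basis of $\cO_n$.} Define unit vectors $\bv,\bw$ by $\bv:=\widehat\bX/\|\widehat\bX\|$ and $\ov\bw:=\check\bY/\|\check\bY\|$. The operator $T_n^{-1}$ is given by \eqref{Tn} with the dual basis and the coefficients $\alpha_n^{-2},\alpha_n'^{-2}$. We have $\alpha_n'/\alpha_n\le C\kappa^n$. By Lemma \ref{static}(ii), for the two systems \eqref{weights} the tensor $\sum\varpi_i\bu_i\otimes\bu_i$ is therefore equal, up to tiny errors, to
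\[
c_n(\bv\otimes\ov\bv+\ov\bv\otimes\bv)\qquad\text{and}\qquad c_n'(\bw\otimes\ov\bw+\ov\bw\otimes\bw),
\]
respectively, with $1/3\le c_n,c_n'\le1$.

By \eqref{AB},
\begin{equation}\label{zero}
A_\bu(0)=r^n\|\check\bY\|\,\langle\bu,\ov\bw\rangle,\qquad B_\bu(0)=r^{-n}\|\widehat\bX\|\,\langle\bv,\ov\bu\rangle .
\end{equation}
For unit vectors $\bu$, Lemma \ref{envelope} bounds $A_\bu$ and $B_\bu$ by $n^C$ on $|\zeta|\le1/n$. Hence $|B_{\ov\bv}|$ and $|A_{\ov\bw}|$ are at least $n^{-C}$ on a disk $|\zeta|\le n^{-C_1}$. In this step we work on such disks, enlarging $C_1$ when needed.

Put $f:=B_\bv/B_{\ov\bv}$. For the first system of weights, the hypothesis on $F_2$ says that $f(\zeta)+f(-\kappa\zeta)$ is tiny. Since $|1+(-\kappa)^k|\ge1-\kappa$ for all $k\ge0$, Taylor expansion shows that $f$ is tiny on a disk of half the radius. So $B_\bv$ is tiny. The hypothesis on $F_1$ says that
\[
A_\bv(\kappa\zeta)B_{\ov\bv}(\zeta)+A_{\ov\bv}(\kappa\zeta)B_\bv(\zeta)
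\]
is tiny, so $A_\bv$ is tiny too. For the second system, $F_3$ shows in the same way that $A_\bw$ is tiny, and then $F_1$ shows that $B_\bw$ is tiny.

By \eqref{zero}, $\langle\bv,\ov\bv\rangle$ and $\langle\bw,\ov\bw\rangle$ are tiny. By duality, $\bv,\ov\bv$ are orthogonal to $\bw,\ov\bw$. So the Gram matrix of $\bv,\bw,\ov\bv,\ov\bw$ tends to the identity.

Put $L:=\lfloor n^{1/3}\rfloor$, so that $n^{CL}=e^{o(n)}$. Cauchy's estimate and \eqref{AB} show that, for $\bu\in\{\bv,\bw\}$, the numbers
\begin{equation}\label{tinycoef}
r^n\varphi_k\quad(n-L\le k\le n),\qquad r^{-n}\langle\ov{\bX_k},\bu\rangle\quad(n\le k\le n+L)
\end{equation}
are uniformly tiny.

\emph{Step 2: $\cR\bv$ and $\cR\bw$ are negligible.} Let $\bu\in\{\bv,\bw\}$ have the potentials \eqref{kol}. We make three observations.

(a) We can write $\varphi=\varphi^\flat+\varphi^\sharp$, where $\deg\varphi^\flat<n-L$ and $\varphi^\sharp$ is tiny in $C^1(\ov\Om)$. Indeed, remove the leading terms of $\varphi$ successively by multiples of $p_n,\dots,p_{n-L}$. By \eqref{tinycoef} and \eqref{bern}, the multipliers are bounded by $r^{-n}(Cn)^L$ times a tiny quantity.

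(b) If $f$ is a polynomial of degree at most $n+L$ with $\|f'\|_\infty\le n^C$, then $\langle[\ov f,0],\bu\rangle$ is tiny. Indeed, the monomials of degree less than $n$ contribute zero. The other coefficients of $f$ are at most $r^{-n}e^{o(n)}$ by \eqref{bern}, and \eqref{tinycoef} applies.

(c) Let $f$ be a polynomial of degree $k\le n$ with $\|f\|_\infty\le n^C$. Let $s_L=O(z^{L-1})$ approximate $\ov z$ on $\G$ as in Lemma \ref{faber}(ii). Then
\[
\ov zf=P_+(s_Lf)+P_+\big((\ov z-s_L)f\big)+[P_-,\ov z]f .
\]
The first term is a polynomial of degree less than $k+L$, bounded by $n^C$. The second is negligible. The third is $n^C$ times a bounded family in $C^\infty(\G)$, so by Lemma \ref{static}(iii) it contributes negligibly to inner products with $\bu$.

Now \eqref{kol} gives
\[
\cR\bu=\bU(\varphi^\flat,0)+[0,\ \beta\ov z(\varphi^\flat)']+[\varphi^\sharp,0]+\big[\,\ov{\tilde\psi-\beta\ov z\tilde\varphi'},\ 0\big].
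\]
The first term lies in $\cP_{n-1}$. So does the polynomial part of the second, by (a) and (c). The third is tiny. The fourth is handled by (c) and (b). The bounds required in (b) and (c) come from Lemma \ref{static}(i). Hence $\langle\cR\bu,\bu\rangle$ is negligible.

The second term of the kernel \eqref{kelvin} is smooth on $\G\times\G$, and the first is scalar. The operator $\cR$ acts pointwise as an orthogonal projection of $\C^2$. Its adjoint for $\langle\cdot,\cdot\rangle$ is thus $\cR^\dagger=N_0\cR N_0^{-1}$, and $\cR^\dagger-\cR=[N_0,\cR]N_0^{-1}$ maps $H^{1/2}(\G)^2$ continuously into $C^\infty(\G)^2$. By Lemma \ref{static}(iii), for every $k$,
\begin{equation}\label{sym}
|\langle\cR\bff,\mathbf g\rangle-\langle\bff,\cR\mathbf g\rangle|\le C_kn^{-k}\|\bff\|\,\|\mathbf g\|,\qquad \bff\in H^{1/2}(\G)^2,\ \mathbf g\in\cO_n .
\end{equation}
Taking $\bff=\cR\bu$ and $\mathbf g=\bu$ shows that $\|\cR\bu\|$ is negligible. So is $(I-\cR)\ov\bu=\ov{\cR\bu}$.

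\emph{Step 3: almost invariance.} Let $\bff\in\cP_n$ and $n'>n$. Apply \eqref{sym} to the basis of $\cO_{n'}$ from Step 1, and use Step 2 and $\bff\perp\cO_{n'}$. This gives $\|\pi_{n'}\cR\bff\|\le C_k(n')^{-k}\|\bff\|$. Summing over $n'$, we find for every $k$
\begin{equation}\label{invar}
\operatorname{dist}(\cR\bff,\cP_n)\le C_kn^{-k}\|\bff\|,\qquad \bff\in\cP_n .
\end{equation}

\emph{Step 4: extension of $\ov z$.} Fix functions $a,b$ that are holomorphic in $\Om^e$ and smooth up to $\G$, with $a=O(1)$ and $b=O(1/z)$ at infinity. With $d/dz$ taken along $\G$, define
\[
\mathcal L\bu:=\oint_\G\Big(u^-+\beta\ov z\,\frac{du^+}{dz}\Big)\,d\Big(\frac b{E_n}\Big),\qquad\text{so that }|\mathcal L\bu|\le n^C\|\bu\| .
\]
This functional is negligible on the unit ball of $\cP_n$. Indeed, on $\bU(\varphi,\psi)$ it equals $\oint\psi\,d(b/E_n)$, which is zero because the integrand is $O(z^{-2})$ at infinity. On $\ov{\bU(\tilde\varphi,\tilde\psi)}$, integrate the term $u^-=\ov{\tilde\varphi}$ by parts. Only the conjugates of $\tilde\varphi',\tilde\varphi'',\tilde\psi'$ then occur, and Lemmas \ref{faber}(i) and \ref{static}(i) apply.

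Apply \eqref{invar} to $\bff=\bU(P_+(aE_n),0)$, whose norm is at most $n^C$. Then $\mathcal L\cR\bff$ is negligible. With $G_n:=E_n'/E_n$, and since $\beta\ne0$, this gives
\begin{equation}\label{key}
\oint_\G\ov z\,(a'+G_na)(b'-G_nb)\,dz\longrightarrow0\qquad(n\to\infty).
\end{equation}

Let $z_1,x\in\Om$. For $j=0,1,2$ take $a=(z-z_1)^{-j}$ and $b=(z-z_1)^{j-2}(z-x)^{-1}$. The second difference of \eqref{key} with respect to $j$ does not depend on $n$, and we obtain
\[
\oint_\G\frac{\ov z\,dz}{(z-z_1)^4(z-x)}=0,\qquad x\in\Om .
\]
Thus $P_+(\ov z(z-z_1)^{-4})=0$. So $\ov z|_\G$ extends to a holomorphic function $\mathcal S$ in $\Om^e$ with $\mathcal S=O(z^3)$.

Next take $a=1$ and $b=(z-x)^{-1}$, and divide \eqref{key} by $n^2$. In the limit we get $P_+(\mathcal SG^2)=0$. Since $G\sim1/z$, it follows that $\mathcal S=\varepsilon z+O(1)$ for some $\varepsilon\in\C$.

\emph{Step 5: conclusion.} This is now a case of Sakai's theorem on null quadrature domains \cite{S}. We give the short argument with the Schottky double of $\Om^e\cup\{\infty\}$, cf.\ \cite{G}.

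The function $\mathcal S-\varepsilon z$ is holomorphic on $\Om^e\cup\{\infty\}$. On $\G$ it is the conjugate of $z-\ov\varepsilon\mathcal S$, which has at most a simple pole at infinity. It therefore extends meromorphically to the double, with at most one simple pole. It is not constant, since $\G$ does not lie on a line. So the double has genus zero, which means that $\G$ is connected.

Let $\Psi(w)=rw+O(1)$ map $\{|w|>1\}$ conformally onto $\Om^e$. The function $\ov{\mathcal S(\Psi(1/\ov w))}$ continues $\Psi$ into the unit disk. Therefore
\begin{equation}\label{jouk}
\Psi(w)=z_0+r\,(w+\ov\varepsilon/w)
\end{equation}
for some $z_0\in\C$, and $\G$ is an ellipse.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\Om_1\ne\Om_2$ have the same data. By Lemma \ref{compare} and Theorem \ref{ellipse}, both are ellipses of the form \eqref{jouk}. They have the same $r$ by Theorem \ref{retrieve}. We must show that $\varepsilon_1=\varepsilon_2=0$.

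For such an ellipse and $z\in\Om$, moving the contour to infinity gives
\[
\int\frac{\ov x-\ov z}{x-z}\,d\mathfrak m(x)=\frac1{2\pi i}\oint_\G\frac{\mathcal S(x)-\ov z}{x-z}\,G(x)\,dx=\varepsilon .
\]
By continuity this also holds for $z\in\G$. So \eqref{kelvin} gives $N_0(\mathbf e\,\mathfrak m)=\mathbb B\mathbf e$ for all $\mathbf e\in\R^2$, where $\mathbb B$ is a constant positive definite matrix with trace-free part
\[
\frac{\gamma_s^2-\gamma_p^2}{8\pi}
\begin{pmatrix}\operatorname{Re}\varepsilon&-\operatorname{Im}\varepsilon\\-\operatorname{Im}\varepsilon&-\operatorname{Re}\varepsilon\end{pmatrix}.
\]
As $\om\to0$, $K$ converges in norm to an operator of rank two. If $\mathbb B\mathbf e=\varrho\,\mathbf e$, then $(\gamma_p\,\mathbf e\cdot\bd,\ \gamma_s\,\mathbf e\cdot\bd^\perp)$ is an eigenvector of the limit, with eigenvalue $(\gamma_p^2+\gamma_s^2)/(2\varrho)$. Lemma \ref{spectral} therefore gives $|\varepsilon_1|=|\varepsilon_2|$.

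Suppose that this number is not zero. Then the largest eigenvalue $\Lambda$ of $K$ is simple for small $\om$, and $M_\Lambda$ tends to a positive multiple of $(\mathbf e\cdot\bd)(\mathbf e\cdot\bd^\perp)$. This function determines the corresponding eigendirection of $\mathbb B$. Hence $\varepsilon_1=\varepsilon_2$, and $\Om_2=\Om_1+\mathbf h$ with $\mathbf h\ne0$.

This translation multiplies $g_{i,m}$ by $e^{-ik_m\mathbf h\cdot\bd}$, and so multiplies $M_\Lambda$ by $e^{i(k_s-k_p)\mathbf h\cdot\bd}$. But $M_\Lambda$ is the same for both bodies, it is nonzero on an arc, and $k_s\ne k_p$. This is a contradiction. Thus both bodies are disks of radius $r$. \qed

\section{Concluding remarks}

We have shown that, among smooth planar rigid bodies, the flux data \eqref{data} lose nothing except the center of a disk. Both kinds of waves are needed for this. By \eqref{trans}, the position is lost if only pure waves are used, and also if the two wave speeds coincide. Some condition on $\tau$ is needed as well. Formula \eqref{series} and analytic continuation give $J_{-\Om}(\bd,\om;a_p,a_s)=J_\Om(-\bd,\om;a_p,a_s)=J_\Om(\bd,\om;\ov{a_p},\ov{a_s})$, so real amplitudes cannot distinguish $\Om$ from $-\Om$.

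The proof relies on analytic continuation in the frequency and gives no stability estimate. Lemma \ref{spectral} uses the logarithmic branch point, which is absent in three dimensions. Theorem \ref{ellipse} uses the smoothness of the boundary. We leave open the corresponding questions for three dimensional bodies, Lipschitz boundaries and cavities.

\end{document}
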